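\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,pifont}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\begin{document}

\begin{center}
{\LARGE Virtual Trading and Underreaction to Private Forecasts\\[4pt] in Two-Settlement Electricity Markets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

\noindent
Virtual trading closes the average gap between day-ahead (DA) and real-time (RT) prices. We ask whether it also makes the DA schedule efficient when forecasts are private. We study a single-node market with exogenous conventional offers, in which risk-neutral participants hold independent forecasts and submit bounded monotone bid curves. As virtual traders become numerous, all equilibria, including nonlinear and mixed ones, approach one price. This price reflects a fraction $(1+\kappa)/2$ of a physical participant's news and one half of a financial participant's news, where $\kappa$ is the share of slow generation in marginal DA supply. The market therefore wastes a fraction $(1-\kappa)^2/4$ of the value of physical forecasts, however many participants compete. These results hold for any number of informed participants when the market is affine. For smooth nonlinear markets they hold asymptotically, if informed participants are many and virtual traders sufficiently outnumber them. The loss on physical forecasts disappears if flexible generators make no price-responsive DA offers.

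\medskip
\noindent{\bf Keywords:} Virtual trading, electricity market, supply function equilibrium, private information, market design

\section{Introduction}
Wholesale electricity in the U.S. is traded twice. A day-ahead (DA) auction fixes forward positions and commits the slow generators, and a real-time (RT) market settles the remaining imbalance. The first auction is useful to the extent that it anticipates the second. Much of the knowledge this requires is private. Each load-serving entity (LSE) knows its own customers best, and each renewable supplier knows its own sites.

Independent system operators (ISOs) rely on \emph{virtual trading}, the purchase or sale of DA energy that is reversed at the RT price, to discipline the DA auction. Its success is commonly judged by the average gap between the two prices. \citet{capponi} find that competition among virtual traders removes this gap, while the LSE continues to bid less than its expected demand. They call the first property price alignment and the second a failure of quantity alignment. Their finding raises a basic question: once prices are aligned, does strategic bidding still cost anything? When demand is common knowledge and costs are quadratic, it does not, because virtual bids replace the missing load \citep{you}. We show that it does when forecasts are private, and we compute the cost.

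Our model has one node, $n$ informed participants, and $N$ uninformed virtual traders, all risk neutral. The informed participants may be LSEs, renewable suppliers, or financial traders, and they forecast independent components of net demand. Everyone submits a monotone bid curve subject to a position limit and may randomize. Conventional offers and the RT pricing rule are given. Forecast distributions are bounded but otherwise arbitrary.

Our main result is that price alignment determines the DA price as a function of the forecasts. Let $\kappa$ be the share of slow generation in marginal DA supply. The price moves by a fraction $(1+\kappa)/2$ of the efficient response to a physical participant's news, and by one half of the efficient response to a financial participant's news. Theorem~\ref{thm:main} bounds the distance between this price and that of \emph{any} equilibrium. In an affine market the distance tends to zero as $N\to\infty$, for every $n$. In a smooth nonlinear market it becomes negligible as $n\to\infty$ and $N/n^2\to\infty$.

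In the same two limits, the market loses a fraction $(1-\kappa)^2/4$ of the production cost that physical forecasts could have saved (Theorem~\ref{thm:loss}). Competition does not reduce this fraction, because each participant remains a monopolist in its own news. Virtual traders do not reduce it either. Since the DA price underreacts, the profitable trade is to buy when that price is high and sell when it is low, and a monotone bid cannot do so.

The loss comes from the DA offers of flexible generators. These offers sell more at higher prices without committing anything, so they act as a counterparty that informed bidders can exploit. Replacing them with a fixed quantity sets $\kappa=1$ and removes the loss on physical forecasts (Corollary~\ref{cor:design}). In affine markets this remedy works under any dependence among forecasts (Appendix~\ref{app:robust}). In the equilibrium we construct, it also makes each LSE's bid track its demand less closely. Thus price alignment does not certify efficiency, and quantity alignment is not needed for it.

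\subsection{Literature Review}
The closest studies of virtual trading are \citet{capponi} and \citet{you}. From the former we take the game in bid curves and the distinction between price and quantity alignment. From the latter we take the division of generators into slow and flexible units. In our notation, \citet{you} show that a lone LSE buys a fraction $(1+\kappa)/2$ of its known demand in the DA market, and that the resulting inefficiency vanishes as LSEs or virtual traders enter. We show that this monopsony factor survives both kinds of entry, in the response to private news. \citet{tang} and \citet{mather} obtain efficiency with many virtual traders and nonstrategic load. \citet{koumpis} show that a consumer's gain from underreporting vanishes in a large market. Individual gains vanish in our model too, but the proportional distortion does not. Table~\ref{tab:lit} compares the models.

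\begin{table}[h]
\centering\small
\begin{tabular}{lccccc}
\hline
 & Strategic & Bid & Nonlinear & Private physical & Strategic\\
 & LSE & curves & supply & forecasts & RT offers\\ \hline
\citet{mather} & \xmark & \xmark & \xmark & \xmark & \xmark\\
\citet{you} & \cmark & \xmark & \xmark & \xmark & \xmark\\
\citet{capponi} & \cmark & \cmark & \cmark & \xmark & \cmark\\
This paper & \cmark & \cmark & \cmark\ (large $n$) & \cmark & \xmark\\ \hline
\end{tabular}
\caption{Features of related models of virtual trading.}\label{tab:lit}
\end{table}

Other work examines the welfare effects of arbitrage through different channels. \citet{jha} document cost savings in California. \citet{ito} study supplier market power, \citet{parsons} differences between the DA and RT clearing algorithms, and \citet{stevens} nonconvex costs. \citet{kazempour} study virtual bidding together with self-scheduling as ways to improve unit commitment.

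Our method relates to the theory of competition in schedules. Supply function games often have many equilibria \citep{km}, and work with private information typically studies linear equilibria under normal distributions \citep{kyle89,vives11}. The factor one half is familiar from \citet{kyle85,kyle89}, and \citet{vives02} shows that informational losses can dominate those from market power in large Cournot markets. For a single insider, uniqueness without a linearity restriction is proved by \citet{rv} and \citet{mt}. We borrow from \citet{rv} the idea of identifying an equilibrium through the informed trader's profit, and from the smoothness method \citep{roughgarden} the practice of summing unilateral deviations. Our new ingredient is a deviation that earns a specified rent against arbitrary monotone bids. In an affine market with aligned prices, these rents add up to exactly the largest total that the market can pay.

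We describe the relevant market rules in \S\ref{sec:inst} and the model in \S\ref{sec:model}. We characterize equilibria in \S\ref{sec:eq}, derive the welfare results in \S\ref{sec:impact}, and discuss magnitudes in \S\ref{sec:emp}. \S\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Institutional Details}\label{sec:inst}
Three features of U.S. markets matter for our analysis. First, DA bids are monotone: a participant cannot ask to buy more at a higher price. This applies to virtual purchases (DEC bids) and virtual sales (INC offers) as well as to physical bids. Physical participants may also trade virtually, so we work with each participant's net bid.

Second, the DA market has physical consequences. A slow unit that is not committed cannot be called in RT, whereas a flexible unit is redispatched whatever its DA position. Third, both kinds of units take part in the DA auction. In PJM, for example, plants must either offer dispatchable supply or self-schedule a fixed block \citep{stevens}. Like \citet{capponi} and \citet{you}, we treat conventional offers as nonstrategic.

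\section{Model}\label{sec:model}
We consider one node and one delivery hour, and condition throughout on all public information. There are $n\ge1$ informed participants and $N\ge0$ uninformed virtual traders. Participant $i$ privately observes a forecast $\theta_i\in[-1,1]$ of one component of net demand, with mean $\mu_i$ and variance $\sigma_i^2$. Negative values represent renewable output. We write
\[
u_i=\theta_i-\mu_i,\qquad t=\frac1n\sum_i\theta_i,\qquad \bar t=\E t,\qquad \tau=t-\bar t .
\]
The net load that $i$ must pay for is $\phi_i\theta_i+\xi_i$, where $\xi_i$ is a forecast error with mean zero. The \emph{exposure} $\phi_i\in[0,1]$ equals one for an LSE or a renewable supplier and zero for an informed financial trader. Any other load is nonstrategic.

\begin{assumption}\label{a:ind}
The forecasts $\theta_1,\dots,\theta_n$ are independent.
\end{assumption}
Appendix~\ref{app:robust} relaxes this assumption for affine markets.

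\subsection{DA Market}
Conventional generators offer the supply $nC(p)$ at price $p\in\R$. Participant $i$ submits a net demand curve $D_i$, and virtual trader $j$ submits a curve $B_j$. All curves belong to a set $\mathcal B$ of continuous nonincreasing functions from $\R$ to $[-M,M]$. We require only that $\mathcal B$ be convex, be closed in the supremum norm, and contain all constants in $[-M,M]$. It may consist of all such functions, or of quantity bids alone. The DA price $p_f$ solves
\begin{equation}\label{eq:clear}
nC(p_f)=\sum_{i=1}^n D_i(p_f)+\sum_{j=1}^N B_j(p_f),
\end{equation}
and participant $i$ buys $q_i=D_i(p_f)$.

\subsection{RT Market}
The RT price $p_s$ is a given function of $t$, $p_f$, and a vector of shocks that includes the errors $\xi_i$. The shocks are independent of forecasts and bids. Averaging over the shocks with $t$ and $p_f=p$ held fixed, define
\[
v(t,p)=\E[p_s],\qquad \psi_i(t,p)=\E[\xi_ip_s],\qquad g(t,p)=v(t,p)-p .
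\]
Thus $g$ is the expected price gap. Let $p^*(t)$ be the price at which $g(t,\cdot)$ vanishes, and set $\bar p=p^*(\bar t)$. Part (i) of the next assumption ensures that $p^*(t)$ and $p_f$ exist and are unique. Using subscripts $t$ and $p$ for partial derivatives, put
\[
\alpha=v_t(\bar t,\bar p),\qquad \beta=-v_p(\bar t,\bar p),\qquad \gamma=C'(\bar p),\qquad \kappa=\frac{\beta}{\alpha\gamma}.
\]
The ratio $\kappa$ compares the effect on the RT price of one more unit of conventional DA supply with that of one less unit of demand.

\begin{assumption}\label{a:reg}
The functions $C$, $v$, and $\psi_i$ are continuously differentiable, and there are constants $K\ge1$ and $\delta\in[0,K]$ such that:
\begin{enumerate}[(i)]
\item $1/K\le C'\le K$ and $v_p\le0$, and the first partial derivatives of $v$ and $\psi_i$ are at most $K$ in absolute value;
\item each of these derivatives differs from its value at $(\bar t,\bar p)$ by at most $\delta(|t-\bar t|+|p-\bar p|)$;
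\item $\alpha>0$, $\kappa\le1$, $|C(\bar p)|\le K$, and $M\ge4K^2$.
\end{enumerate}
\end{assumption}
We call the market \emph{affine} if $\delta=0$. For functions with bounded derivatives, a bound of the form (ii) holds whenever they are twice continuously differentiable near $(\bar t,\bar p)$.

\begin{example}[Slow and flexible generation]\label{ex:disp}
Slow units offer their marginal cost curve $nY(p)$ and produce $nY(p_f)$. Flexible units serve the rest of the demand $n(t+\xi)$, where $\xi$ is a bounded shock. Their cost of producing $nx$ is $nF(x)$, with $F''$ continuous, positive, and bounded. Then $p_s=F'(t+\xi-Y(p_f))$, so $\beta=\alpha Y'(\bar p)$ and
\[
\kappa=Y'(\bar p)/C'(\bar p).
\]
If flexible units also offer at marginal cost in the DA market, then $C=Y+Z$ with $Z=(F')^{-1}$. In this example we further assume that $Y$ is continuously differentiable, $0\le Y'\le K$, $Y'(\bar p)>0$, and $|Y'(p)-Y'(\bar p)|\le\delta|p-\bar p|$. Quadratic costs give an affine market.
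\end{example}

\begin{example}[Curtailment of excess commitments]
In the model of \citet{capponi} without renewable suppliers, $p_s=C^{-1}(t+\xi)$ if $t+\xi>C(p_f)$, and $p_s=0$ otherwise. Let $C$ be smooth with derivative bounded above and away from zero, and let $\xi_i=0$. Let $\xi$ have a smooth, compactly supported density $f$, with $t+\xi>C(0)$ always. Assumption~\ref{a:reg} then holds for suitable $K$, $\delta$, and $M$, with $\kappa=\bar p\,f(C(\bar p)-\bar t)/\alpha<1$.
\end{example}

\subsection{Participants' Decision Problems and Equilibrium Definition}
Imbalances of either sign are settled at the RT price.\footnote{In \citet{capponi}, an LSE's surplus is not refunded. We use symmetric settlement, as \citet{you} do.} Let $G=g(t,p_f)$. Participant $i$ minimizes
\begin{equation}\label{eq:cost}
\E\big[q_ip_f+(\phi_i\theta_i+\xi_i-q_i)p_s\big]=\E\big[\phi_i\theta_i\,v(t,p_f)+\psi_i(t,p_f)-q_iG\big],
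\end{equation}
and virtual trader $j$ maximizes $\E[B_j(p_f)G]$. The average price gap is $\E G=\E[p_s-p_f]$.

\begin{definition}[Equilibrium in the DA market]
A strategy of participant $i$ assigns a probability distribution on $\mathcal B$ to each forecast, measurably. A strategy of a virtual trader is a probability distribution on $\mathcal B$. Players randomize independently. An \emph{equilibrium} is a strategy profile in which no player gains from a unilateral change of strategy.
\end{definition}

Throughout, $c$ denotes a positive constant that depends only on $K$ and $M$ and may change from line to line.

\section{Equilibrium Analysis}\label{sec:eq}
We first use the RT stage to rewrite the payoffs, and then characterize the DA price.

\subsection{RT Market}
A higher DA price lowers the RT price, which benefits a participant with load to serve. We separate this motive from speculation. Define
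\[
h_i=\frac{\phi_i\beta}{1+\beta},\qquad k_i=-\frac{\partial_p\psi_i(\bar t,\bar p)}{1+\beta},\qquad z_i=q_i-h_i\theta_i-k_i .
\]
The cost \eqref{eq:cost} equals $\E[H_i-z_iG]$, where
\begin{equation}\label{eq:H}
H_i=\phi_i\theta_iv+\psi_i-(h_i\theta_i+k_i)g
\end{equation}
is evaluated at $(t,p_f)$. By construction, $\partial_pH_i=0$ at $(\bar t,\bar p)$ for every $\theta_i$. In an affine market, therefore, $H_i$ does not depend on any bid. We call $h_i\theta_i+k_i$ the \emph{hedge} of participant $i$, $z_i$ its \emph{speculative position}, and $\E[z_iG]$ its \emph{rent}.

We need four more quantities:
\[
\lambda=\frac{1+\beta}{\gamma},\qquad \rho_i=\frac{\alpha-\lambda h_i}{2}=\frac{\alpha(1-\phi_i\kappa)}{2},\qquad s=\frac1n\sum_i\rho_iu_i,\qquad b=C(\bar p)-\frac1n\sum_i(h_i\mu_i+k_i).
\]
A unit bought from conventional supply narrows the gap by about $\lambda/n$. The variable $s$ will turn out to be the equilibrium gap. The constant $nb$ is the conventional supply at $\bar p$ that remains after the average hedges are filled.

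\subsection{DA Market}
The first step is a lower bound on each rent. Let $d=|\tau|+|p_f-\bar p|$.

\begin{lemma}[\textbf{Information rent}]\label{lem:rent}
Under Assumptions~\ref{a:ind} and~\ref{a:reg}, in every equilibrium and for every $i$,
\[
n\,\E[z_iG]\ \ge\ \frac{\rho_i^2\sigma_i^2}{\lambda}-c\,\delta\Big(\E d+\frac1n\Big).
\]
\end{lemma}

The leading term is the profit that $i$'s news would earn against conventional supply alone. Monotone bids by other players can only reduce its price impact, so they cannot take this profit away. Matching this bound with the total rent available gives our main result. Define
\begin{equation}\label{eq:pcirc}
p^\circ=\bar p+\frac{\alpha}{1+\beta}\cdot\frac1n\sum_{i=1}^n\frac{1+\phi_i\kappa}{2}\,u_i,\qquad
\Delta=\big(|b\,\E G|+\delta n^{-3/2}\big)^{1/2}.
\end{equation}

\begin{theorem}[\textbf{Price alignment forces underreaction}]\label{thm:main}
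Let Assumptions~\ref{a:ind} and~\ref{a:reg} hold. For all $n\ge1$ and $N\ge0$, every equilibrium satisfies
\begin{equation}\label{eq:main}
\E(G-s)^2+\E(p_f-p^\circ)^2\le c\,\Delta^2 .
\end{equation}
If the market is affine, every equilibrium satisfies
\begin{equation}\label{eq:affine}
(1+\beta)^2\,\E(p_f-p^\circ)^2=\E(G-s)^2\le\lambda\, b\,\E G .
\end{equation}
In particular, $p_f=p^\circ$ almost surely in an affine market whenever $b\,\E G=0$.
\end{theorem}

The full-information price $p^*(t)$ has slope $\alpha/(1+\beta)$ at $\bar t$. Hence $p^\circ$ passes through a fraction $(1+\phi_i\kappa)/2$ of participant $i$'s news. If $\alpha$ and the average of the $\sigma_i^2$ are bounded away from zero, $p^\circ$ has variance of order $1/n$, and the term $\delta n^{-3/2}$ is small by comparison.

The argument is short when the market is affine and $\E G=0$. Market clearing gives
\begin{equation}\label{eq:ident}
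\frac1n\Big(\sum_iz_i+\sum_jB_j(p_f)\Big)=b+\frac{2s-G}{\lambda}.
\end{equation}
Multiply by $G$ and take expectations. Virtual traders do not lose money in equilibrium, so the average rent is at most $\big(\E s^2-\E(G-s)^2\big)/\lambda$. By Lemma~\ref{lem:rent}, it is at least $\E s^2/\lambda$. Hence $G=s$. No first-order condition is used, which is why the result covers nonlinear and mixed strategies.

\section{Impact of Virtual Trading on Market Efficiency}\label{sec:impact}
We first confirm that equilibria exist and that virtual trading aligns average prices, as \citet{capponi} find under common information.

\begin{proposition}[\textbf{Existence and price alignment}]\label{prop:align}
Let Assumptions~\ref{a:ind} and~\ref{a:reg} hold. If $\mathcal B$ is compact, an equilibrium exists. For any $\mathcal B$ and $N\ge1$, every equilibrium satisfies $|\E G|\le c\,n/N$.
\end{proposition}

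Compactness holds, for example, if bids are piecewise linear on a finite price grid. In affine markets we can exhibit an equilibrium without it.

\begin{proposition}[\textbf{An explicit equilibrium}]\label{prop:explicit}
Let Assumptions~\ref{a:ind} and~\ref{a:reg} hold with $\delta=0$, and put $\zeta=nb/(n+N+1)$. Suppose $|\zeta|\le\alpha/\lambda$, which holds if $b=0$ or $N$ is large. Then the quantity bids
\[
D_i\equiv h_i\theta_i+k_i+\zeta+\frac{\rho_i}{\lambda}u_i,\qquad B_j\equiv\zeta
\]
form an equilibrium, and $G=s+\lambda b/(n+N+1)$.
\end{proposition}

The constant part of this gap is the common-information distortion found by \citet{you}. Entry by virtual traders removes it and, if $b>0$, lowers every physical bid. Entry leaves the random part $s$ unchanged.

We now measure what this costs in Example~\ref{ex:disp}. Expected production cost per participant is, up to a constant,
\[
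W(t,p)=\int_0^p xY'(x)\,dx+\E F(t+\xi-Y(p)),
\]
where the expectation is over $\xi$. Since $W_p=-Y'g$, the price $p^*(t)$ minimizes $W(t,\cdot)$. Define the equilibrium loss and the value of the forecasts by
\[
L=\E\big[W(t,p_f)-W(t,p^*(t))\big],\qquad V=\min_{p\in\R}\ \E\big[W(t,p)-W(t,p^*(t))\big].
\]

\begin{theorem}[\textbf{Efficiency loss}]\label{thm:loss}
Consider Example~\ref{ex:disp} under Assumptions~\ref{a:ind} and~\ref{a:reg}, with $\sum_i\sigma_i^2>0$. Let
\[
\Lambda=\frac{\sum_i(1-\phi_i\kappa)^2\sigma_i^2}{4\sum_i\sigma_i^2}.
\]
Every equilibrium satisfies $|L-\Lambda V|\le c\,\Delta(\Delta+n^{-1/2})$. Moreover, the following hold for any choice of equilibria.
\begin{enumerate}[(i)]
\item In a fixed affine market, $L/V\to\Lambda$ as $N\to\infty$. If $b=0$, then $L=\Lambda V$ for every $N$.
\item Consider a sequence of markets with $K$ and $M$ fixed, and with $\alpha$, $Y'(\bar p)$, and $\frac1n\sum_i\sigma_i^2$ bounded away from zero. If $n\to\infty$ and $N/n^2\to\infty$, then $L/V-\Lambda\to0$.
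\end{enumerate}
\end{theorem}

In these limits the market wastes one quarter of the value of financial participants' forecasts, and a fraction $(1-\kappa)^2/4$ of the value of physical forecasts. The value $V$ is itself of order $1/n$, because independent forecasts partly cancel. What competition fails to reduce is the share that is wasted.

The ISO can change $\kappa$ through the DA offers of flexible units. Suppose that these units offer a fraction $\chi\in[0,1]$ of their marginal cost curve and hold a fixed position $C_0$, so that $C=Y+\chi Z+C_0$. This leaves $v$, $W$, and $V$ unchanged.

\begin{corollary}[\textbf{Restoring efficiency}]\label{cor:design}
In the setting of Theorem~\ref{thm:loss}, let $\phi_i=1$ for all $i$ and $C=Y+\chi Z+C_0$. Then
\[
\Lambda=\frac14\left(\frac{\chi Z'(\bar p)}{Y'(\bar p)+\chi Z'(\bar p)}\right)^2 .
\]
If $\chi=0$, then $L/V\to0$ in both limits of Theorem~\ref{thm:loss}. If, in addition, the market is affine and $C_0$ is chosen so that $b=0$, then an equilibrium exists and every equilibrium is efficient, for all $n$ and $N$.
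\end{corollary}

This change keeps monotone bids, uniform pricing, and the RT market as they are. It does not improve quantity alignment. With quadratic costs and $\phi_i=1$, the bid in Proposition~\ref{prop:explicit} responds to the bidder's own forecast with slope
\[
h_i+\frac{\rho_i}{\lambda}=\frac{Y'+\chi Z'/2}{Y'+Z'}<1 .
\]
Both this slope and $\Lambda$ increase with $\chi$. Among these designs, the efficient one is the one in which bids track demand least closely.

\section{Empirical Implications}\label{sec:emp}
We do not test the model, but published estimates indicate magnitudes. Using 2018 data from the New York ISO, \citet{you} estimate price slopes of $2.4535$ in the DA market and $5.2658$ in the RT market. With quadratic costs and $\chi=1$, their ratio is $1-\kappa$, so $\kappa\approx0.53$. With aligned prices, the DA price would then reflect about $77\%$ of physical participants' news, and about $5.4\%$ of its value would be lost.

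In the same setting, with $\phi_i=1$ for all $i$, the limit in Theorem~\ref{thm:main} satisfies
\[
\E[p_s-p_f\mid p_f]=\frac{p_f-\bar p}{1+\kappa}.
\]
A zero average gap thus hides a gap that rises with the unexpected part of the DA price. A test would have to isolate price movements caused by private forecasts, since unrelated noise in DA orders pushes this slope the other way.

\section{Conclusion}\label{sec:concl}
With independent private forecasts and monotone bids, virtual trading aligns average prices but leaves the DA price underreacting to news. We have determined the underreaction and its cost across all equilibria, in affine markets of any size and in large smooth markets, when virtual traders are sufficiently numerous. The loss on physical forecasts can be removed by replacing flexible generators' DA offer curves with a fixed quantity. Our analysis does not cover congestion, risk aversion, or RT offers that depend on individual DA positions. It also does not identify the outcome when a few large participants face strongly nonlinear costs.

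\newpage
\appendix
\begin{center}{\LARGE Online Appendix}\end{center}

\section{Robustness with respect to Assumption~\ref{a:ind}}\label{app:robust}
We allow dependent forecasts and noise in the DA auction. Let $\theta_i=m_i+\tilde u_i\in[-1,1]$, where participant $i$ observes both terms. The vector $m\in[-1,1]^n$ has an arbitrary joint law. The $\tilde u_i$ have mean zero and are independent of each other and of $m$. Taking $\tilde u_i=0$ covers every joint law of forecasts. We also add a nonstrategic order $n\eta$ to the right side of \eqref{eq:clear}. The variable $\eta$ is bounded and unobserved, has mean zero, and is independent of everything else. Let $s_m=\frac1n\sum_i\rho_i(m_i-\mu_i)$.

\begin{proposition}[\textbf{Dependent forecasts and DA noise}]\label{prop:robust}
Let Assumption~\ref{a:reg} hold with $\delta=0$.
\begin{enumerate}[(i)]
\item Every equilibrium satisfies $\E(G-s+\lambda\eta/2)^2\le\E s_m^2+\lambda^2\E\eta^2/4+\lambda b\,\E G$.
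\item In Example~\ref{ex:disp}, let $\eta=0$, $\Var t>0$, and $\phi_i=1$ for all $i$. Put $\vartheta=\Var(\sum_im_i)/\Var(\sum_i\theta_i)$. Every equilibrium with $b\,\E G=0$ satisfies
\[
\frac{(1-\kappa)^2}{4}\big(1-\sqrt\vartheta\big)^2\ \le\ \frac LV\ \le\ \frac{(1-\kappa)^2}{4}\big(1+\sqrt\vartheta\big)^2 .
\]
In particular, $L\le(1-\kappa)^2V$ for every joint law of forecasts, and this constant is the best possible.
\end{enumerate}
\end{proposition}

In the setting of part (ii), the loss is positive whenever $\kappa<1$ and some forecast has a nondegenerate idiosyncratic part. It is zero under every joint law when $\kappa=1$.

\section{Proofs}
We write $\|\cdot\|$ for the $L^2$ norm. For fixed $n$ and $N$ all prices are bounded, so all expectations are finite. We use three elementary facts.

First, Assumption~\ref{a:reg} gives $-1-K\le g_p\le-1$. The function $p^*$ has derivative $v_t/(1-v_p)$. Therefore
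\begin{equation}\label{eq:F1}
|p-p'|\le|g(t,p)-g(t,p')|,\qquad |p^*(t)-\bar p|\le K|\tau|,\qquad |p-\bar p|\le|g(t,p)|+K|\tau| .
\end{equation}
Also $1/K\le\lambda\le K(1+K)$, $\alpha/\lambda\le K^2$, $|k_i|\le K$, $|b|\le3K$, and $0\le\rho_i\le\alpha/2$.

Second, fix all bids except that of participant $i$, and let $P(q)$ be the clearing price when $i$ buys $q$. Then $p_f=P(q_i)$. Because the other bids are nonincreasing,
\begin{equation}\label{eq:F2}
0\le n\big[C(P(q'))-C(P(q))\big]\le q'-q\qquad\text{for }q'\ge q .
\end{equation}
In particular, a change in $i$'s bid moves the price by at most $2MK/n$.

Third, let $e=|\tau|+|s|$. Under Assumption~\ref{a:ind}, $\tau$ and $s$ are averages of independent bounded variables with mean zero. Hence
\begin{equation}\label{eq:F3}
e\le c,\qquad \|e\|\le cn^{-1/2},\qquad \|e^2\|\le c/n .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rent}]
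Put $\varepsilon=\delta(\E d+1/n)$ and $A=2\rho_i/\lambda\le K^2$. For $|\mu_i+u|\le1$ and $|z|\le2A$, define
\[
Q(u,z)=h_i(\mu_i+u)+k_i+z,\qquad t(u)=t+\frac{u-u_i}{n},\qquad \Gamma(u,z)=n\,\E\,g\big(t(u),P(Q(u,z))\big).
\]
Since $|Q|\le1+K+2K^2\le M$, the constant bid $Q(u,z)$ is admissible. The random objects $t(u)$ and $P$ depend only on the other players' forecasts and bids, which are independent of $\theta_i$. Thus $\Gamma(u,z)/n$ is the gap that $i$ expects when its news is $u$ and it takes the speculative position $z$. Every point $(t(u),P(Q(u,z)))$ lies within $\ell_1$ distance $d+c/n$ of $(\bar t,\bar p)$, and so does every point between two of them.

\emph{Step 1: a bound on price impact.} For $|\zeta|\le A$, let $z(u)=\zeta+\rho_iu/\lambda$. Since $|u|\le2$, we have $|z(u)|\le2A$. We claim that
\begin{equation}\label{eq:step1}
\begin{aligned}
\Gamma(u,z(u))&\ge\Gamma(0,\zeta)+\rho_iu-c\varepsilon&&\text{if }u\ge0,\\
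\Gamma(u,z(u))&\le\Gamma(0,\zeta)+\rho_iu+c\varepsilon&&\text{if }u\le0 .
\end{aligned}
\end{equation}
Indeed, $Q(u,z(u))-Q(0,\zeta)=au$ with $a=h_i+\rho_i/\lambda=(\alpha-\rho_i)/\lambda\ge0$. By \eqref{eq:F2} and the mean value theorem, $n$ times the difference between the two prices lies between $0$ and $au/C'$. Since $g_p<0$, it follows that $n$ times the difference between the two gaps is at least $(g_t+ag_p/C')u$ if $u\ge0$, and at most this amount if $u\le0$. The derivatives are evaluated at intermediate points. At $(\bar t,\bar p)$ the expression in parentheses equals $\alpha-\lambda a=\rho_i$. By Assumption~\ref{a:reg}(ii), it differs from this value by at most $c\delta(d+1/n)$. Taking expectations proves \eqref{eq:step1}.

\emph{Step 2: the deviation.} The function $\Gamma(0,\cdot)$ is continuous on $[-A,A]$. Let $\zeta$ be one of its zeros if it has any. Otherwise let $\zeta=A$ if the function is positive and $\zeta=-A$ if it is negative. Then $\Gamma(0,\zeta)\ge0$ unless $\zeta=-A$, and $\Gamma(0,\zeta)\le0$ unless $\zeta=A$.

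Let $i$ submit the constant bid $Q(u_i,z'(u_i))$, where $z'(u)=z(u)$ if $u\,z(u)>0$ and $z'(u)=0$ otherwise. We claim that, for all $u$,
\begin{equation}\label{eq:step2}
z'(u)\,\Gamma(u,z'(u))\ge\rho_iu\,z(u)-c\varepsilon .
\end{equation}
If $u\,z(u)\le0$, the left side is zero and the claim holds. If $u>0$ and $z(u)>0$, then $\zeta>-\rho_iu/\lambda\ge-A$. Hence $\Gamma(0,\zeta)\ge0$, and we multiply the first line of \eqref{eq:step1} by $z(u)$. If $u<0$ and $z(u)<0$, then $\zeta<A$. Hence $\Gamma(0,\zeta)\le0$, and we multiply the second line by $z(u)$. This proves \eqref{eq:step2}.

Let $G'$ be the gap after the deviation. Since $\E u_i=0$, averaging \eqref{eq:step2} over $u_i$ gives
\[
n\,\E[z'(u_i)G']\ge\rho_i^2\sigma_i^2/\lambda-c\varepsilon .
\]

\emph{Step 3: comparison with equilibrium.} The deviation moves the price by at most $c/n$. Between the two prices, \eqref{eq:H} and Assumption~\ref{a:reg}(ii) give $|\partial_pH_i|\le c\delta(d+1/n)$. Thus $\E H_i$ changes by at most $c\varepsilon/n$. Because the deviation cannot lower $i$'s cost, $\E[z_iG]\ge\E[z'(u_i)G']-c\varepsilon/n$.
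\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: adding the rents.} By \eqref{eq:clear} and $\lambda h_i=\alpha-2\rho_i$,
\[
\frac1n\Big(\sum_iz_i+\sum_jB_j(p_f)\Big)=b+X,\qquad X=C(p_f)-C(\bar p)-\frac{\alpha\tau-2s}{\lambda}.
\]
Each virtual trader can bid zero, so $\E[B_j(p_f)G]\ge0$. Independence gives $\E s^2=n^{-2}\sum_i\rho_i^2\sigma_i^2$. Summing Lemma~\ref{lem:rent} over $i$, we obtain
\begin{equation}\label{eq:sum}
b\,\E G+\E[XG]\ \ge\ \frac{\E s^2}{\lambda}-\frac{c\delta}{n}\Big(\|d\|+\frac1n\Big).
\end{equation}

\emph{Step 2: completing the square.} Write $X=X_0-wG$, where
\[
X_0=C(p^*(t))-C(\bar p)-\frac{\alpha\tau-2s}{\lambda},\qquad w=\frac{C(p^*(t))-C(p_f)}{G},
\]
with $w=1/\lambda$ if $G=0$. The derivative of $C\circ p^*$ equals $\alpha/\lambda$ at $\bar t$ and stays within $c\delta|\tau|$ of this value between $\bar t$ and $t$. By Cauchy's mean value theorem, when $G\ne0$, $w$ is the value of $C'/|g_p|$ at a price between $p_f$ and $p^*(t)$. Hence
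\begin{equation}\label{eq:w}
|X_0-2s/\lambda|\le c\delta\tau^2,\qquad 1/c\le w\le c,\qquad |w-1/\lambda|\le c\delta d .
\end{equation}
These facts hold for any bids, and for $\delta=0$ they give \eqref{eq:ident}. Let $\hat s=X_0/(2w)$, so that
\[
XG=w\hat s^2-w(G-\hat s)^2 .
\]
From \eqref{eq:w} and $|\tau|\le d$, we have $|\hat s|\le ce$ and $|\hat s-s|\le c\delta de$. Consequently
\[
(\hat s-s)^2+|w\hat s^2-s^2/\lambda|\le c\delta de^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:F3}, the right side has expectation at most $c\delta\|d\|/n$. Substituting into \eqref{eq:sum},
\begin{equation}\label{eq:key}
\E\big[w(G-\hat s)^2\big]\le b\,\E G+\frac{c\delta}{n}\Big(\|d\|+\frac1n\Big).
\end{equation}
Note that $p^\circ-\bar p=(\alpha\tau-s)/(1+\beta)$. If $\delta=0$, then $w=1/\lambda$, $\hat s=s$, and $G-s=(1+\beta)(p^\circ-p_f)$. Thus \eqref{eq:key} proves \eqref{eq:affine}.

\emph{Step 3: the nonlinear case.} Let $x=\|G-s\|$. By \eqref{eq:F1} and \eqref{eq:F3}, $\|d\|\le x+cn^{-1/2}$. Combining \eqref{eq:key} with the bound on $\E(\hat s-s)^2$ gives
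\[
x^2\le c|b\,\E G|+c\delta n^{-3/2}+c\delta x/n .
\]
The last term is at most $x^2/2+c\delta^2/n^2$. Since $\delta\le K$, we conclude that $x^2\le c\Delta^2$.

Finally, $|p^\circ-\bar p|\le ce$, so Assumption~\ref{a:reg}(ii) gives $|g(t,p^\circ)-s|\le c\delta e^2$. By \eqref{eq:F1}, $|p_f-p^\circ|\le|G-s|+c\delta e^2$. Now \eqref{eq:F3} yields $\E(p_f-p^\circ)^2\le c\Delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:align}]
A Bayesian game with finitely many players, independent types, compact metric type and action spaces, and continuous payoffs has an equilibrium in mixed strategies \citep[Theorem 1]{mw}. Since $C'\ge1/K$, the clearing price is Lipschitz in the bids under the supremum norm. Cleared quantities and payoffs are therefore continuous, and existence follows when $\mathcal B$ is compact.

For the bound, let $S=\sum_jB_j(p_f)$. By \eqref{eq:clear} and the definition of $w$,
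\[
S/n+wG=C(p^*(t))-\frac1n\sum_iq_i ,
\]
which is at most $c$ in absolute value. Since $\E[SG]\ge0$, we get $\E[wG^2]\le c\,\E|G|$. Hence $\|G\|\le c$ and $\|S\|\le cn$.

Fix a realization of forecasts and bids. For $r\ge0$, let $\pi(r)$ be the clearing price when an inelastic demand $r$ is added, and let $J(r)=g(t,\pi(r))$. Then $\pi$ is nondecreasing, and $J$ is nonincreasing with Lipschitz constant $c/n$ and $J(0)=G$. Moreover, total virtual demand falls by at most $r$ between $\pi(0)$ and $\pi(r)$.

Suppose trader $j$ alone replaces $B_j$ by $(1-\epsilon)B_j+\epsilon M\in\mathcal B$, where $0<\epsilon<1$. Let $y_j=B_j(p_f)$, and let $y_j'$ be the value of $B_j$ at the new price. That price is $\pi(r_j)$ with $r_j=\epsilon(M-y_j')\in[0,2\epsilon M]$. Since each $B_j$ is nonincreasing,
\[
\sum_j|y_j'-y_j|\le\sum_j\big[B_j(\pi(0))-B_j(\pi(2\epsilon M))\big]\le2\epsilon M .
\]
The gain of trader $j$ is
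\[
r_jJ(r_j)+y_j'\big(J(r_j)-G\big)+(y_j'-y_j)G .
\]
Because $r_j-\epsilon M=-\epsilon y_j'$ and $J$ is nonincreasing, $y_j'J(r_j)\ge y_j'J(\epsilon M)$. The sum of the gains from these $N$ separate deviations is therefore at least
\[
\sum_jr_jJ(r_j)-\big(|S|+2\epsilon M\big)\frac{c\,\epsilon M}{n}-2\epsilon M|G| .
\]
In equilibrium its expectation is nonpositive. Divide by $\epsilon M$ and let $\epsilon\to0$. The first term tends to $(N-S/M)G$, so bounded convergence gives
\[
N\,\E G\le\frac{\E[SG]}{M}+\frac cn\,\E|S|+2\,\E|G|\le cn .
\]
The symmetric deviations $(1-\epsilon)B_j-\epsilon M$ give $N\,\E G\ge-cn$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
The bids are at most $1+K+2\alpha/\lambda\le M$ in absolute value. Substituting them into \eqref{eq:ident} gives $G=s+\lambda\zeta/n$, as claimed.

Suppose participant $i$ submits another curve, which changes its cleared quantity by a random amount $y$. By \eqref{eq:ident}, the gap becomes $G-\lambda y/n$. The term $H_i$ is unchanged, so $i$ gains
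\begin{equation}\label{eq:gain}
(z_i+y)\Big(G-\frac{\lambda y}{n}\Big)-z_iG=y\Big(G-\frac{\lambda z_i}{n}\Big)-\frac{\lambda y^2}{n}.
\end{equation}
Here $G-\lambda z_i/n=\frac1n\sum_{l\ne i}\rho_lu_l$. Fix $l\ne i$, and condition on $i$'s curve and on all forecasts other than $\theta_l$. The bid of $l$ is nondecreasing in $u_l$, so the price is too, and $y$ is nonincreasing in $u_l$. Since $u_l$ has conditional mean zero, $\E[yu_l]\le0$. The expected gain is therefore nonpositive. For a virtual trader, the same argument applies with $\zeta$ in place of $z_i$ and the sum taken over all $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Integrating $W_p=-Y'g$ and using the gap as the variable of integration gives
\[
W(t,p)-W(t,p^*(t))=\int_0^{g(t,p)}r\,\frac{Y'}{|g_p|}\,dr=\nu(t,p)\,g(t,p)^2 .
\]
The ratio $Y'/|g_p|$ is evaluated at prices between $p^*(t)$ and $p$. Hence $0\le\nu\le c$ and $|\nu-\nu_0|\le c\delta(|\tau|+|p-\bar p|)$, where $\nu_0=Y'(\bar p)/(2(1+\beta))$.

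Let $p$ be a bounded random price, let $R$ be either $s$ or $\alpha\tau$, and put $x=\|g(t,p)-R\|$. We have $|\nu g^2-\nu_0R^2|\le c|g^2-R^2|+|\nu-\nu_0|R^2$. By the Cauchy--Schwarz inequality, \eqref{eq:F1}, and \eqref{eq:F3},
\begin{equation}\label{eq:lossest}
\big|\E[\nu g^2]-\nu_0\E R^2\big|\le cx\big(x+n^{-1/2}\big)+\frac{c\delta}{n}\big(x+n^{-1/2}\big)\le cx\big(x+n^{-1/2}\big)+c\delta n^{-3/2}.
\end{equation}
Taking $p=p_f$ and $R=s$, Theorem~\ref{thm:main} gives $|L-\nu_0\E s^2|\le c\Delta(\Delta+n^{-1/2})$.

The function $p\mapsto\E W(t,p)$ has derivative $-Y'(p)\,\E g(t,p)$, so it is minimized at the root $p_0$ of $\E g(t,\cdot)$. Since $|g(t,\bar p)-\alpha\tau|\le\delta\tau^2$ and $g_p\le-1$, we have $|p_0-\bar p|\le c\delta/n$. It follows that $\|g(t,p_0)-\alpha\tau\|\le c\delta/n$. Taking $p=p_0$ and $R=\alpha\tau$ in \eqref{eq:lossest},
\begin{equation}\label{eq:V}
|V-\nu_0\alpha^2\E\tau^2|\le c\delta n^{-3/2}.
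\end{equation}
Because $\E s^2=\Lambda\alpha^2\E\tau^2$ and $\Lambda\le1/4$, the bound on $|L-\Lambda V|$ follows.

In case (i), $V=\nu_0\alpha^2\E\tau^2>0$ is fixed and $\Delta^2=|b\,\E G|$. This is zero if $b=0$, and it tends to zero by Proposition~\ref{prop:align} otherwise. In case (ii), \eqref{eq:V} shows that $nV$ is eventually bounded away from zero. Proposition~\ref{prop:align} gives $n\Delta^2\le c\,n^2/N+Kn^{-1/2}\to0$, so $n|L-\Lambda V|\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:design}]
Substitute $\kappa=Y'(\bar p)/(Y'(\bar p)+\chi Z'(\bar p))$ into Theorem~\ref{thm:loss}. The quantities $\bar p$, $h_i$, and $k_i$ do not depend on $C_0$, so exactly one value of $C_0$ gives $b=0$. Existence then follows from Proposition~\ref{prop:explicit}, and efficiency from Theorem~\ref{thm:loss}(i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
(i) In the proof of Lemma~\ref{lem:rent}, replace $\mu_i$ by $m_i$ and $u_i$ by $\tilde u_i$, and let the expectation defining $\Gamma$ also run over $m_i$ and $\eta$. The deviation is feasible because $i$ observes $m_i$. Step 1 compares gaps realization by realization, so it still applies. Step 2 applies because $|\tilde u_i|\le2$, and $\tilde u_i$ has mean zero and is independent of $m$, $\eta$, and the other players' forecasts and bids. With $\delta=0$ we obtain $n\,\E[z_iG]\ge\rho_i^2\Var(\tilde u_i)/\lambda$. The average rent is thus at least $(\E s^2-\E s_m^2)/\lambda$.

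The noise order subtracts $\eta$ from the right side of \eqref{eq:ident}. The average rent is therefore at most
\[
b\,\E G+\frac{\E[(2s-\lambda\eta-G)G]}{\lambda}=b\,\E G+\frac{\E s^2+\lambda^2\E\eta^2/4-\E(G-s+\lambda\eta/2)^2}{\lambda}.
\]
Comparing the two bounds proves (i).

(ii) All $\rho_i$ equal $\rho=\alpha(1-\kappa)/2$, so $s=\rho\tau$ and $\|s_m\|=\sqrt\vartheta\,\|s\|$. By (i), $\|G-s\|\le\sqrt\vartheta\,\|s\|$. In an affine market $L/V=\E G^2/(\alpha^2\E\tau^2)$, and the triangle inequality gives both bounds.

For sharpness, let $n=2$, and let each $\theta_i=m_i$ be uniform on $\{-1,1\}$, with correlation $r\in(-1,0)$. Choose the intercept of $C$ so that $b=0$. Let virtual traders bid zero, and let the participants submit constant bids with
\[
z_i=\frac{2\rho(1+r)}{\lambda(2+r)}\,\theta_i .
\]
By \eqref{eq:ident}, $G=2s/(2+r)$ and $G-\lambda z_1/2=\rho(\theta_2-r\theta_1)/(2+r)$. Given $\theta_1$, the latter has mean zero and is nondecreasing in $\theta_2$, while the quantity $y$ in \eqref{eq:gain} is nonincreasing in $\theta_2$. So participant 1 cannot gain, and by symmetry neither can participant 2. A deviating virtual trader clears a quantity that is nonincreasing in $\tau$, while $G$ is a nonnegative multiple of $\tau$, so it cannot gain either. This equilibrium has $L/V=(1-\kappa)^2/(2+r)^2$, which tends to $(1-\kappa)^2$ as $r\to-1$.
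\end{proof}

\end{document}
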